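\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assm}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tends}{\rightsquigarrow}

\title{Dynamical Dichotomy without Tensor Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Depending on how its initialization and learning rate scale with width, a wide neural network trained by SGD either learns features or follows kernel gradient descent, never both. This is the \emph{Dynamical Dichotomy} of Yang and Hu. Their proof rests on the Tensor Programs Master Theorem and on a third-order expansion in the learning rate. We give a short, self-contained proof of the whole classification that needs neither. We observe that kernel gradient descent forces the gradient of the network to stay \emph{frozen}, which is incompatible with one large step. We obtain the infinite-width limit by building each Gaussian weight matrix along a single orthonormal basis, chosen before training. The proof covers every depth and every abc-parametrization, and it treats tanh and $\sigma$-gelu together, now for all $\sigma>0$.
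\end{abstract}

\section{Introduction}

In the Neural Tangent Kernel (NTK) limit \cite{JGH}, a network fits data while its hidden representations stay at their random initial values. Under other scalings, the representations move. Yang and Hu \cite{YH} determined exactly which scalings produce which behavior, and this classification led them to the Maximal Update Parametrization ($\mu$P). Our aim is to prove it from first principles in a few pages.

\paragraph{abc-Parametrizations}
A perceptron with $L$ hidden layers of width $n$ maps $\xi\in\R^d$ to $f(\xi)\in\R$ through
\begin{equation}\label{eq:mlp}
x^0=\xi,\qquad h^l=W^lx^{l-1},\quad x^l=\phi(h^l)\quad(1\le l\le L),\qquad f=W^{L+1}x^L .
\end{equation}
In an \emph{abc-parametrization}, $W^l=n^{-a_l}w^l$, the entries of $w^l$ start as independent $\mathcal N(0,n^{-2b_l})$ variables, and SGD acts on the $w^l$ with learning rate $\eta n^{-c}$. Informally, the parametrization is \emph{stable} if nothing blows up with $n$, and \emph{nontrivial} if training still changes $f$ as $n\to\infty$.

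\paragraph{Dynamical Dichotomy}
The result of \cite{YH}, stated fully in Section~\ref{sec:statements}, is the following.
\begin{center}\it
\parbox{0.88\linewidth}{\centering
Training in a stable, nontrivial abc-parametrization has an infinite-width limit. One exponent $r\ge0$ decides its nature: features are learned exactly when $r=0$, and the limit is kernel gradient descent exactly when $r>0$.}
\end{center}
Two steps are hard. One must construct the limit although $W^l$ and its transpose are reused at every iteration. One must also show that, when $r=0$, \emph{no} kernel describes it.

\paragraph{Key Theoretical Idea: \emph{Frozen Gradients}}
The original proof excludes a kernel by showing that the third derivative of the trained output with respect to $\eta$ is nonzero. This takes several coupled recurrences over the layers and a separate sign analysis for each activation. We replace it by one observation:
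\begin{center}\it
\parbox{0.88\linewidth}{\centering
If two steps of SGD obey a kernel $K$ at all step sizes, then the gradients before and after the first step are at squared distance $K-2K+K=0$.}
\end{center}
But a large step saturates a positive fraction of the neurons, so the gradient does change.

\paragraph{Our Contributions}
\begin{enumerate}
\item Exclude the kernel regime at $r=0$ using first derivatives only (Proposition~\ref{prop:notkernel}).
\item Replace the Master Theorem by a direct construction of the initial weights (Theorem~\ref{thm:limit}). It involves no program, pseudoinverse or rank condition.
\item Derive the full classification, including the stability and nontriviality criteria and the evolution of feature kernels layer by layer. The same argument handles an output layer that starts smaller than its updates, a case that \cite{YH} only sketches, and it does not need $\sigma$ to be small.
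\end{enumerate}
Beyond textbook analysis and probability, we import one fact \cite[Theorem II.13]{DS}: an $n\times n$ matrix $W$ with iid $\mathcal N(0,1/n)$ entries satisfies
\begin{equation}\label{eq:opnorm}
\Pr(\|W\|_{\rm op}>3)\le e^{-n/2}.
\end{equation}

\section{Related Works}

\paragraph{Comparison with Earlier Proofs}
The only proofs of the dichotomy that we know are the original one, which invokes the Master Theorem of \cite{TP3}, and its extension to adaptive optimizers \cite{YL}, which develops a more general Master Theorem. The definitions and the case split on $r$ below are those of \cite{YH}. So is the idea of detecting a blowup, or a change in the feature kernel, after a small step. Our Proposition~\ref{prop:evolve} shortens the latter argument by using a monotonicity in place of recurrences for derivatives.

\paragraph{Elementary Scaling Arguments}
Yang, Simon and Bernstein \cite{YSB} derive $\mu$P from spectral norms, and our upper bounds are of the same kind. Their elementary lower bounds assume that certain terms do not cancel. Chizat and Netrapalli \cite{CN} give an exact formula for the speed of features under an infinitesimal step. These arguments do not address whether a kernel can describe a limit in which features move. For $r>0$ we use the familiar linearization of lazy training \cite{JGH,Lee,COB}.

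\paragraph{Constant Tangent Kernels}
The closest precedent for our key step is due to Liu, Zhu and Belkin \cite{LZB}, who show that a model whose tangent kernel is constant on all of parameter space is linear. Our hypothesis concerns only the outputs along two steps of SGD.

\paragraph{Operator Limits}
The form $A+B^*$ of the limiting weights is not new. It is the decomposition $\hat Z+\dot Z$ of \cite{TP3}, and it appears as an operator in \cite{YL}. Altrock and Dereich \cite{AD} write it with Gaussian isometries and their adjoints, and they prove quantitative couplings for $\mu$P. They also report a related, independent formulation for residual networks by Chaintron, Chizat and Maass. For linear networks see \cite{CCFF}. Revealing a Gaussian matrix one direction at a time goes back to \cite{Bol,BM}, and \cite{Lu,Ree} turn it into explicit constructions. Those works take the directions from the iterates of an algorithm. We take them from a fixed orthonormal basis, so they never degenerate and one construction serves all training routines.

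\section{Kernel Behavior vs Feature Learning}

\subsection{Motivating Example: Two Steps of Gradient Ascent}

Let $F$ be a smooth function on a Euclidean space, and put $\omega(\tau)=\omega+\tau\nabla F(\omega)$. Suppose that two gradient steps from $\omega$, of arbitrary sizes $\tau$ and $\tau'$, behave as a kernel method would:
\[
F(\omega(\tau))=F(\omega)+K\tau,\qquad
F\big(\omega(\tau)+\tau'\nabla F(\omega(\tau))\big)=F(\omega(\tau))+K\tau' .
\]
Differentiating the first identity in $\tau$, and the second at $\tau'=0$, gives
\[
\ip{\nabla F(\omega(\tau))}{\nabla F(\omega)}=K=\|\nabla F(\omega(\tau))\|^2\qquad\text{for all }\tau .
\]
Hence $\nabla F(\omega(\tau))=\nabla F(\omega)$. For a single neuron $F(h)=\phi(h)$, this says $\phi'(h+\tau\phi'(h))=\phi'(h)$ for all $\tau$, which is absurd for tanh or gelu. We will run the same argument in the first trained layer of a deep, infinitely wide network.

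\subsection{Statements of the Main Results}\label{sec:statements}

\paragraph{Notation and Setup}
On $\R^n$ we use $\ip{y}{z}=y^\top z/n$, so $\|z\|$ is the typical size of a coordinate. On $\R^d$ and $\R$ we use the usual inner product. The inputs range over any set $\XX\subseteq\R^d$ that contains a nonzero point $\xi_*$. A \emph{training routine} consists of $\eta$, a sequence of examples $(\xi_t,y_t)$, and a loss $\loss(f,y)$ whose derivative $\loss'$ in $f$ is continuous. A subscript $t$ means ``after $t$ steps'', and $\Delta z_t=z_t-z_0$. Different widths are initialized independently.

Unless stated otherwise, limits and the symbols $O,\Omega,\Theta$ hold almost surely as $n\to\infty$, with constants that may depend on the routine, the time and the inputs. As in \cite{YH}, the constants may also depend on $f_0$. Precisely, almost sure statements about training are read along the widths at which $|f_0|\le M$ on the finitely many inputs involved, for each $M$. This matters only when $f_0$ stays random in the limit.\footnote{One may instead prescribe the values of $f_0$, as the proofs in \cite{YH} do. This changes the normalized output weights by $o(1)$ in norm. Our analysis of training sees those weights only through their limit and through $f_0$, so it applies unchanged.}

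\begin{defn}[\cite{YH}]\label{def:main}
An abc-parametrization
\begin{enumerate}
\item is \emph{stable} if (i) $\|h_0^l(\xi)\|,\|x_0^l(\xi)\|=\Theta(1)$ and $\E f_0(\xi)^2=O(1)$ for all $l$ and $\xi\neq0$, and (ii) $\|\Delta h_t^l(\xi)\|$, $\|\Delta x_t^l(\xi)\|$ and $f_t(\xi)$ are $O(1)$ for all routines, $t$, $l$ and $\xi$;
\item is \emph{trivial} if $\Delta f_t(\xi)\to0$ for all routines, $t$ and $\xi$;
\item \emph{evolves the features} (or \emph{admits feature learning}) in layer $l$ if $\|\Delta x_t^l(\xi)\|=\Omega(1)$ for some routine, time and input, and \emph{fixes} them if this quantity always tends to $0$. The same terms apply to the \emph{feature kernel}, using $|\ip{x^l_t(\xi)}{x^l_t(\zeta)}-\ip{x^l_0(\xi)}{x^l_0(\zeta)}|$, and to the \emph{prefeatures} and \emph{prefeature kernel}, using $h$ for $x$. We call these the \emph{four objects} of layer $l$;
\item is in the \emph{kernel regime} if there is a positive semidefinite kernel $K$ such that, for every routine, the finite-dimensional distributions of $(f_t(\xi))_{t,\xi}$ converge to those of a process with
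\begin{equation}\label{eq:kgd}
\mathring f_{t+1}(\xi)=\mathring f_t(\xi)-\eta K(\xi,\xi_t)\,\loss'(\mathring f_t(\xi_t),y_t).
\end{equation}
\end{enumerate}
\end{defn}

\paragraph{Applicable Nonlinearities}
We assume the following throughout.
\begin{assm}\label{assm:phi}
The function $\phi$ is $C^2$, both $\phi''$ and $(\phi^2)''$ are bounded, and $0<\phi'(s)\le C\min(1,e^s)$. For every centered Gaussian $h$ of positive variance,
\begin{equation}\label{eq:pos}
\E\,(\phi^2)''(h)>0,\qquad \E\,(\phi^2)''(h)\,\phi'(h)^2>0 .
\end{equation}
\end{assm}
This covers both activations of \cite{YH}, for which the growth conditions are clear. For any $\sigma>0$, $\sigma$-gelu is the primitive of $\frac12(1+\operatorname{erf}(s/\sigma))$ that vanishes at $-\infty$. It is positive, increasing and convex, so $(\phi^2)''>0$ pointwise. For tanh, let $m$ be the density of $h$, or its product with $\phi'^2$. Then $\int(\phi^2)''m=-\int(\phi^2)'m'>0$, because $(\phi^2)'(s)$ and $-m'(s)$ both have the sign of $s$.

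\paragraph{The Classification}
Define the exponents
\begin{gather*}
\beta=a_{L+1}+b_{L+1},\qquad \gamma=2a_{L+1}+c,\qquad \mu=\min(\beta,\gamma),\\
r_l=\mu+c-1+2a_l+\mathbf 1_{l=1},\qquad r=\min_{1\le l\le L}r_l,\qquad \lambda=\min(\gamma,\beta+r).
\end{gather*}

\begin{thm}[Stability and Nontriviality]\label{thm:stable}
An abc-parametrization is stable iff
\begin{equation}\label{eq:init}
a_1+b_1=0,\qquad a_l+b_l=\tfrac12\quad(2\le l\le L),\qquad\beta\ge\tfrac12,
\end{equation}
and $r\ge0$ and $\lambda\ge1$. In that case it is nontrivial iff $\lambda=1$.
\end{thm}

\begin{thm}[Classification]\label{thm:main}
For a stable, nontrivial abc-parametrization:
\begin{enumerate}
\item For each of the four objects: $r=0$ iff it evolves in some layer, iff it evolves in layer $L$.
\item For each of the four objects: $r>0$ iff it is fixed in all layers, iff it is fixed in layer $L$, iff the parametrization is in the kernel regime.
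\item If one of the four objects evolves in layer $l$, then all four evolve in layers $l,\dots,L$.
\item If $r=0$, then $f_0(\xi)\to0$ and every $f_t(\xi)$ converges almost surely to a deterministic limit. The converse fails.
\item If $r>0$, $\beta+r>1$ and $\gamma=1$, then $K$ is the Neural Network-Gaussian Process kernel $\lim_n\ip{x_0^L(\xi)}{x_0^L(\zeta)}$.
\end{enumerate}
\end{thm}

\begin{cor}[Dynamical Dichotomy]\label{cor:dich}
Every stable, nontrivial abc-parametrization has exactly one of two properties: it admits feature learning, or it is in the kernel regime.
\end{cor}

The next section builds the limit. Appendix~\ref{sec:proofs} then treats $r<0$, $r>0$ and $r=0$ in turn.

\section{The Infinite-Width Network}

\subsection{Networks on \texorpdfstring{$L^2$}{L2}}

Let $H$ be the $L^2$ space of a probability measure. Our $\R^n$ is the case of the uniform measure on $n$ points. A \emph{state} $\omega=(W^1,\dots,W^L,u)$ consists of bounded operators $W^1:\R^d\to H$ and $W^l:H\to H$, and a \emph{readout} $u\in H$. Its norm is the largest of the norms of its components. Given an input $\xi$, define $h^l,x^l$ by \eqref{eq:mlp}, and define the output and the backward pass by
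\[
F(\omega,\xi)=\ip{u}{x^L},\qquad v^L=u,\qquad\delta^l=\phi'(h^l)\,v^l,\qquad v^{l-1}=W^{l*}\delta^l .
\]
Write $y\otimes z$ for the map $y\ip{z}{\cdot}$. We identify $u$ with $1\otimes u$ and set $\delta^{L+1}=1$. Given rates $\theta_1,\dots,\theta_{L+1}\ge0$, the update direction and the tangent kernel between two states are
\begin{align*}
G(\omega,\xi)&=\big(\theta_l\,\delta^l\otimes x^{l-1}\big)_{l=1}^{L+1},\\
T(\omega',\zeta;\omega,\xi)&=\sum_{l=1}^{L+1}\theta_l\,\ip{\delta^l(\omega',\zeta)}{\delta^l(\omega,\xi)}\,\ip{x^{l-1}(\omega',\zeta)}{x^{l-1}(\omega,\xi)} .
\end{align*}

\begin{lem}\label{lem:calc}
Fix the inputs.
\begin{enumerate}
\item[(a)] On $\{\|\omega\|\le R\}$, the vectors $h^l,x^l,v^l,\delta^l$ are bounded, and $h^l,x^l$ are Lipschitz functions of $(W^1,\dots,W^l)$. The constants do not depend on $H$.
\item[(b)] Each $\delta^l$ is continuous in $\omega$ and linear in $u$.
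\item[(c)] $\frac{d}{d\tau}\big|_{\tau=0}F(\omega'+\tau G(\omega,\xi),\zeta)=T(\omega',\zeta;\omega,\xi)$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) follows by induction over the layers, since $\phi'$ is bounded. For bounded $Q\in H$,
\begin{equation}\label{eq:prod}
\|\phi'(h)v-\phi'(P)Q\|\le\|\phi'\|_\infty\|v-Q\|+\|\phi''\|_\infty\|Q\|_\infty\|h-P\| .
\end{equation}
Such $Q$ are dense, so $(h,v)\mapsto\phi'(h)v$ is continuous, and (b) follows. If $h(\tau)=h+\tau\dot h+o(\tau)$ in $H$, then $\phi(h(\tau))=\phi(h)+\tau\phi'(h)\dot h+o(\tau)$, by the Lipschitz bound and dominated convergence. So the usual chain rule applies and gives (c).
\end{proof}

\paragraph{SGD in This Notation}
Take $H=\R^n$ and $u=n^{\mu}(W^{L+1})^\top$. Then $\nabla_{W^l}f=n^{-\mu}\delta^l(x^{l-1})^\top$ for $l\le L$, and every $W^l$ moves with learning rate $\eta n^{-c-2a_l}$. Also $\delta^l(x^{l-1})^\top$ is $n\,\delta^l\otimes x^{l-1}$ for $l\ge2$, and $\delta^1\otimes\xi$ for $l=1$. Therefore
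\begin{equation}\label{eq:sgd}
f_t=n^{1-\mu}F(\omega_t,\cdot),\qquad\omega_{t+1}=\omega_t+\tau_t\,G(\omega_t,\xi_t),\qquad\tau_t=-\eta\loss'(f_t(\xi_t),y_t),
\end{equation}
with $\theta_l=n^{-r_l}$ for $l\le L$ and $\theta_{L+1}=n^{\mu-\gamma}$. The initial readout is $p=n^{\mu-\beta}$ times a standard Gaussian vector. Note that
\begin{equation}\label{eq:pq}
\max(p,\theta_{L+1})=1 .
\end{equation}
We call the $\tau_t$ the \emph{steps}. In a \emph{linear routine}, $\eta=1$, $\loss(f,y)=-yf$ and $\xi_t=\xi_*$ for all $t$. Its steps $\tau_t=y_t$ are constants that we may choose freely.

\subsection{Limits of Vectors and States}

Take independent standard Gaussians $U_0,\dots,U_d$, said to have \emph{level} $0$, and $A^l_k,B^l_k$ for $2\le l\le L$ and $k\ge1$, said to have level $k$. Let $\HH$ be the $L^2$ space of this family. Products of normalized Hermite polynomials form an orthonormal basis of $\HH$. We list them as $e_1,e_2,\dots$ so that
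\begin{equation}\label{eq:adapted}
e_k\text{ involves only variables of level less than }k .
\end{equation}
To do so, fix any enumeration and at stage $k$ take the first unused element that is allowed. One exists because infinitely many involve only level $0$, and every element is eventually taken.

Define isometries $A^1:\R^d\to\HH$ and $A^l,B^l:\HH\to\HH$ by
\[
A^1\xi=\sum_{i=1}^d\xi^{(i)}U_i,\qquad A^le_k=A^l_k,\qquad B^le_k=B^l_k .
\]
Whatever $Z$ depends on, $A^lZ$ is a combination of the $A^l_k$ with deterministic coefficients. So the ranges of these isometries are mutually independent spaces of centered Gaussians, and they are independent of $U_0$. The infinitely wide network with readout $u\in\HH$ is the state
\[
\omega[u]=(A^1,\ A^2+B^{2*},\ \dots,\ A^L+B^{L*},\ u).
\]

At width $n$, draw $n$ independent copies of the whole Gaussian family. Let $\TT\subset\HH$ be the dense subspace of variables with all moments finite. For $P\in\TT$, let $\bar P\in\R^n$ list its values on the $n$ copies. A fourth moment bound and Borel--Cantelli give $\ip{\bar P}{\bar Q}\to\ip PQ$ for $P,Q\in\TT$.

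\begin{defn}
For random vectors $z=z(n)\in\R^n$ and $Z\in\HH$, write $z\tends Z$ if for each $\epsilon>0$ some $P\in\TT$ has $\|Z-P\|\le\epsilon$ and $\limsup_n\|z-\bar P\|\le\epsilon$ almost surely. For states, write $\omega\tends\mathring\omega$ if $\|\omega\|=O(1)$, $u\tends\mathring u$, $W^1\xi\tends\mathring W^1\xi$ for all $\xi$, and $z\tends Z$ implies $W^lz\tends\mathring W^lZ$ and $W^{l*}z\tends\mathring W^{l*}Z$ for $2\le l\le L$.
\end{defn}

\begin{lem}\label{lem:rules}
Let $y\tends Y$ and $z\tends Z$, and let scalars $s$ converge to a constant $\mathring s$. Then
\[
\ip yz\to\ip YZ,\qquad sy+z\tends\mathring sY+Z,\qquad\phi(y)\tends\phi(Y),\qquad\phi'(y)z\tends\phi'(Y)Z .
\]
Consequently, if $\omega\tends\mathring\omega$, then $h^l,x^l,v^l,\delta^l$ and $F$ converge to their values at $\mathring\omega$. The relation $\omega\tends\mathring\omega$ survives an $o(1)$ perturbation of $\omega$. It also survives adding $(s_l\,\delta^l\otimes x^{l-1})_l$ to $\omega$ and its limit to $\mathring\omega$, when the scalars $s_l$ converge to constants.
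\end{lem}
\begin{proof}
The four rules are immediate for $y=\bar P$ and $z=\bar Q$. In general, the triangle inequality gives $\|y-\bar P\|\to\|Y-P\|$ and $\|z-\bar Q\|\to\|Z-Q\|$ for all $P,Q\in\TT$. The first three rules follow by approximation. For the fourth, use \eqref{eq:prod}, choosing first a bounded $Q$ near $Z$ and then $P$ near $Y$. The claims about states follow by applying the rules layer by layer.
\end{proof}

\subsection{The Limit of a Gaussian Matrix}

\begin{thm}\label{thm:limit}
One can realize independent matrices $W^1$ with iid $\mathcal N(0,1)$ entries and $W^2,\dots,W^L$ with iid $\mathcal N(0,1/n)$ entries, all independent of $\bar U_0$, such that
\[
(W^1,\dots,W^L,\bar U_0)\tends\omega[U_0].
\]
\end{thm}
\begin{proof}
Let $W^1$ have columns $\bar U_1,\dots,\bar U_d$. The vectors $\bar e_1,\dots,\bar e_n$ are almost surely linearly independent, since their determinant is a nonzero polynomial in Gaussian variables. Let $q_1,\dots,q_n$ be their Gram--Schmidt orthonormalization, and let $\Pi_k$ project onto the span of $q_1,\dots,q_k$. For each $l\ge2$, dropping the superscript, set
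\[
W=\sum_{k=1}^nD_k,\qquad D_k=\big((I-\Pi_{k-1})\bar A_k\big)\otimes q_k+q_k\otimes\big((I-\Pi_k)\bar B_k\big).
\]
In the basis $(q_j)$, the term $D_k$ fills in what remains of column $k$ and row $k$.

\emph{The law of $W$.} The spaces $V_k=\operatorname{span}\{q_i\otimes q_j:\min(i,j)=k\}$ decompose $\R^{n\times n}$ orthogonally for the Frobenius inner product. The space $V_k$ depends only on $q_1,\dots,q_k$, so by \eqref{eq:adapted} it is determined by the samples of level less than $k$. Given those samples, $\sqrt nD_k$ is a standard Gaussian vector of $V_k$, independently for each $l$. Hence, for fixed matrices $S^l$,
\[
M_k=\prod_{l=2}^L\prod_{j=1}^k\exp\Big(i\sqrt n\,\ip{S^l}{D_j^l}_F+\tfrac12\|\operatorname{proj}_{V_j}S^l\|_F^2\Big)
\]
is a bounded martingale with $M_0=1$. At $k=n$ the squared projections add up to $\|S^l\|_F^2$. So, given level $0$, the mean of $\exp(i\sqrt n\sum_l\ip{S^l}{W^l}_F)$ is $\exp(-\frac12\sum_l\|S^l\|_F^2)$. This is the required joint law.

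\emph{The limit of $W$.} Fix $k$. The Gram matrix of $\bar e_1,\dots,\bar e_k$ tends to the identity, so $q_k\tends e_k$. By \eqref{eq:adapted}, $A_j$ and $B_j$ are orthogonal to $e_i$ whenever $i\le j$. Lemma~\ref{lem:rules} now gives
\begin{align*}
Wq_k&=(I-\Pi_{k-1})\bar A_k+\sum_{j<k}\ip{\bar B_j}{q_k}\,q_j\ \tends\ Ae_k+B^*e_k,\\
W^*q_k&=(I-\Pi_k)\bar B_k+\sum_{j\le k}\ip{\bar A_j}{q_k}\,q_j\ \tends\ Be_k+A^*e_k .
\end{align*}
By \eqref{eq:opnorm}, almost surely $\|W\|\le3$ for large $n$, and $\|A+B^*\|\le2$. Approximating $Z$ by a finite combination of the $e_k$ extends both limits to every $z\tends Z$.
\end{proof}

All the properties in Definition~\ref{def:main} depend only on the law of the initialization, so we use this realization from now on. Under \eqref{eq:init}, we get $\omega_0\tends\mathring\omega_0$, where $\mathring\omega_0=\omega[U_0]$ if $p=1$ and $\mathring\omega_0=\omega[0]$ if $p\to0$.

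\section{Conclusion}

Once the initial weights have a limit, the limit of training follows by continuity. If the hidden rates vanish with width, the relevant gradients stay put and a kernel results. If one of them survives, a kernel would force its gradient to stay put, and saturation prevents this. Our limit theorem is tailored to Lipschitz activations, which is all that the classification requires. It does not reprove the Master Theorem for general pseudo-Lipschitz programs.

\appendix
\section{Proofs of Main Results}\label{sec:proofs}

\subsection{The Network at Initialization}

We compute all adjoints by one rule. Let $J$ be one of the isometries $A^l,B^l$. Suppose $Z\in\HH$ is a function of $Jy$ and of the variables $U_i,A^m_k,B^m_k$ that lie outside the range of $J$. For $y'\perp y$, the centered Gaussian $Jy'$ is independent of $Z$, so $\ip{y'}{J^*Z}=0$. Hence
\begin{equation}\label{eq:adj}
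J^*Z=\frac{\ip{Jy}{Z}}{\|y\|^2}\,y\qquad(\text{and }J^*Z=0\text{ if }y=0).
\end{equation}

\begin{lem}\label{lem:pass}
Fix $\xi\neq0$, and consider $\omega[u]$ with $u=U_0$ or $u=x^L(\xi)$. For $1\le l\le L$, the preactivation $h^l=A^lx^{l-1}$ is a nondegenerate centered Gaussian, $x^l\ne0$, $\delta^l\neq0$, and
\[
v^l=g^l+\kappa_lx^l,\qquad\text{where }g^l=B^{l+1}\delta^{l+1}\text{ for }l<L .
\]
If $u=U_0$, then $g^L=U_0$ and all $\kappa_l=0$. If $u=x^L$, then $g^L=0$ and all $\kappa_l>0$.
\end{lem}
\begin{proof}
Going up, \eqref{eq:adj} with $y=0$ gives $B^{l*}x^{l-1}=0$. So $h^l=A^lx^{l-1}$ has variance $\|x^{l-1}\|^2>0$, and $x^l\ne0$ because $\phi$ is strictly increasing. Going down, $\delta^l=\phi'(h^l)(g^l+\kappa_l\phi(h^l))$, with $g^l$ centered and independent of the range of $A^l$. By \eqref{eq:adj} and Gaussian integration by parts,
\[
v^{l-1}=B^l\delta^l+A^{l*}\delta^l=g^{l-1}+\kappa_{l-1}x^{l-1},\qquad
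\kappa_{l-1}=\frac{\ip{h^l}{\delta^l}}{\|x^{l-1}\|^2}=\frac{\kappa_l}2\,\E(\phi^2)''(h^l).
\]
The claims on $\kappa_l$ follow from \eqref{eq:pos}. Finally, $v^L\neq0$, $\|v^{l-1}\|\ge\|g^{l-1}\|=\|\delta^l\|$ and $\phi'>0$, so no $\delta^l$ vanishes.
\end{proof}

\begin{prop}\label{prop:init}
Condition (i) of stability is equivalent to \eqref{eq:init}. Under \eqref{eq:init}, $f_0\to0$ almost surely if $\beta>\frac12$, and $f_0$ converges in distribution to a Gaussian process if $\beta=\frac12$.
\end{prop}
\begin{proof}
Given $x_0^{l-1}$, the coordinates of $h_0^l$ are iid centered Gaussians. Their variance is $n^{1-2(a_l+b_l)}\|x_0^{l-1}\|^2$ for $l\ge2$, and $n^{-2(a_1+b_1)}\|\xi\|^2$ for $l=1$. So (i) forces the equalities in \eqref{eq:init}. Conversely, these equalities give $\|h_0^l\|,\|x_0^l\|=\Theta(1)$, by Theorem~\ref{thm:limit} and Lemma~\ref{lem:pass}. They also give $\E\|x_0^L\|^2=\Theta(1)$. The lower bound is Fatou's lemma, and the upper bound follows from $\E\|h_0^l\|^2=\E\|x_0^{l-1}\|^2$ and the linear growth of $\phi$. Given the hidden layers, $f_0$ is a centered Gaussian process with covariance $n^{1-2\beta}\ip{x_0^L(\xi)}{x_0^L(\zeta)}$. The remaining claims follow, the almost sure one by Borel--Cantelli.
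\end{proof}

We assume \eqref{eq:init} until Appendix~\ref{sec:together}. Since $f_0$ is then tight, almost surely there is an $M$ with $|f_0|\le M$ at infinitely many widths. So our convention on $f_0$ never makes a statement vacuous.

\subsection{\texorpdfstring{$r<0$}{r<0} Implies Instability}

\begin{prop}\label{prop:blowup}
If $r<0$, then some linear routine makes some $\|h_t^l(\xi_*)\|$ tend to infinity.
\end{prop}
\begin{proof}
We first find $t\in\{0,1\}$ and a power $\nu$ of $n$ with $\nu n^{-r}\to\infty$, such that $\omega'=(W_t^1,\dots,W_t^L,u_t/\nu)$ has a limit in which all $x^l$ and $\delta^l$ are nonzero.

If $pn^{-r}\to\infty$, take $t=0$ and $\nu=p$, and apply Lemma~\ref{lem:pass} to $\omega[U_0]$. Otherwise $p\theta_l\le1$ for all $l\le L$, $p\to0$ and $\theta_{L+1}=1$. Take $t=1$ and $\nu=1$. The first step adds $\tau_0p\theta_l\,\delta^l\otimes x^{l-1}$ to $W^l$, where $\delta^l$ is computed with readout $\bar U_0$. So $\omega_1$ has a limit whose readout is $\tau_0x^L$ and whose other components are within $O(\tau_0)$ of those of $\omega[x^L]$. By Lemma~\ref{lem:calc}(a,b) and Lemma~\ref{lem:pass}, any small $\tau_0\neq0$ works.

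Now let $m$ be the first layer with $\nu\theta_m\to\infty$. Step $t$ moves the weights below layer $m$ by $O(\tau_t)$. So for a small fixed $\tau_t\ne0$, Lemma~\ref{lem:calc}(a) gives $\liminf_n\ip{x_t^{m-1}}{x_{t+1}^{m-1}}>0$. In
\[
h_{t+1}^m=W_t^mx_{t+1}^{m-1}+\tau_t\,\nu\theta_m\,\ip{x_t^{m-1}}{x_{t+1}^{m-1}}\,\delta^m(\omega'),
\]
the first term is bounded and the norm of the second diverges.
\end{proof}

\subsection{Upper Bounds for \texorpdfstring{$r\ge0$}{r>=0}}

When $r\ge0$, all rates are at most $1$, and
\begin{equation}\label{eq:scale}
n^{1-\mu}\max_{l\le L+1}\theta_l=n^{1-\min(\gamma,\,\mu+r)}=n^{1-\lambda}.
\end{equation}
By Lemma~\ref{lem:calc}(c) and the mean value theorem, some $\omega'$ on the segment from $\omega_t$ to $\omega_{t+1}$ satisfies
\begin{equation}\label{eq:mvt}
f_{t+1}(\zeta)-f_t(\zeta)=n^{1-\mu}\,\tau_t\,T(\omega',\zeta;\omega_t,\xi_t).
\end{equation}

\begin{prop}\label{prop:upper}
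Let $r\ge0$. If $\tau_0,\dots,\tau_{t-1}$ are $O(1)$, then
\[
\|\omega_t\|=O(1),\qquad\|\Delta h_t^l\|,\|\Delta x_t^l\|=O\big(\max_{m\le l}\theta_m\big),\qquad\Delta f_t=O(n^{1-\lambda}).
\]
If also $\lambda\ge1$, then the steps of every routine are $O(1)$.
\end{prop}
\begin{proof}
By induction and Lemma~\ref{lem:calc}(a), the states stay bounded and each step moves component $l$ by $O(\theta_l)$. The bounds follow from Lemma~\ref{lem:calc}(a), \eqref{eq:scale} and \eqref{eq:mvt}. If $\lambda\ge1$, they give $f_t=O(1)$, so the next step $\tau_t$ is $O(1)$ by continuity of $\loss'$.
\end{proof}

\subsection{\texorpdfstring{$r>0$}{r>0} Gives a Kernel}

Let $\rho_l=\lim_n\theta_l/\max_{m\le L+1}\theta_m\in\{0,1\}$, and define, at the state $\mathring\omega_0$,
\begin{equation}\label{eq:K}
K(\zeta,\xi)=\sum_{l=1}^{L+1}\rho_l\,\ip{\delta^l(\zeta)}{\delta^l(\xi)}\,\ip{x^{l-1}(\zeta)}{x^{l-1}(\xi)} .
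\end{equation}
This is a sum of products of Gram kernels, so it is positive semidefinite.

\begin{prop}\label{prop:kernel}
Let $r>0$. Then $K(\xi_*,\xi_*)>0$, and whenever the steps are $O(1)$,
\begin{equation}\label{eq:lazy}
f_{t+1}(\zeta)-f_t(\zeta)=n^{1-\lambda}\,\tau_t\,\big(K(\zeta,\xi_t)+o(1)\big).
\end{equation}
If $\lambda=1$, the parametrization is in the kernel regime with kernel $K$.
\end{prop}
\begin{proof}
In \eqref{eq:mvt}, the hidden weights of $\omega'$ and $\omega_t$ are within $o(1)$ of their initial values. Suppose $\theta_{L+1}\to0$. Then so are the readouts, both states converge to $\mathring\omega_0$, and \eqref{eq:lazy} follows from Lemma~\ref{lem:rules}. Here $p=1$ by \eqref{eq:pq}, so $K(\xi_*,\xi_*)>0$ by Lemma~\ref{lem:pass}. Suppose instead $\theta_{L+1}=1$. Then the terms $l\le L$ of $T$ are $o(1)$. The last term does not involve the readout, and it converges to $\ip{x^L(\zeta)}{x^L(\xi_t)}=K(\zeta,\xi_t)$. Both claims follow again.

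Now let $\lambda=1$. On the finitely many inputs involved, let $\tilde f_t$ solve \eqref{eq:kgd} from $\tilde f_0=f_0$. Proposition~\ref{prop:upper}, \eqref{eq:lazy} and the local uniform continuity of $\loss'$ give, inductively, $(f_t-\tilde f_t)\mathbf 1\{\max|f_0|\le M\}\to0$ for each $M$. As $f_0$ is tight, $f_t-\tilde f_t\to0$ in probability. Each $\tilde f_t$ is a fixed continuous function of $f_0$, which converges in distribution. This proves the last claim.
\end{proof}

\subsection{\texorpdfstring{$r=0$}{r=0} Gives Feature Learning and No Kernel}

Assume $r=0$, so that $\lambda=\mu$, and let $\ell$ be the first layer with $r_\ell=0$. On $\HH$ we use the rates $\mathring\theta_l=\lim_n\theta_l\in\{0,1\}$. Thus $\mathring\theta_\ell=1$, and $\mathring\theta_l=0$ for $l<\ell$.

\subsubsection{The Limit of Training}

\begin{prop}\label{prop:train}
If the steps converge to constants $\mathring\tau_t$, then $\omega_t\tends\mathring\omega_t$ and $n^{\lambda-1}f_t(\xi)\to F(\mathring\omega_t,\xi)$, where
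\[
\mathring\omega_{t+1}=\mathring\omega_t+\mathring\tau_t\,G(\mathring\omega_t,\xi_t).
\]
If $\lambda=1$, this applies to every routine. For a linear routine with small $\tau_0>0$, we have $F(\mathring\omega_1,\xi_*)>F(\mathring\omega_0,\xi_*)$.
\end{prop}
\begin{proof}
The first claim is Lemma~\ref{lem:rules} applied to \eqref{eq:sgd}. If $\lambda=1$, then convergence of $\omega_t$ implies that of $f_t$, hence that of $\tau_t$, so the induction continues. Finally, the derivative of $F(\mathring\omega_1,\xi_*)$ at $\tau_0=0$ is $\sum_l\mathring\theta_l\|\delta^l\|^2\|x^{l-1}\|^2$. By Lemma~\ref{lem:pass} and \eqref{eq:pq}, the term $l=\ell$ is positive if $p=1$, and the term $l=L+1$ is positive otherwise.
\end{proof}

\paragraph{Setup and Notation}
For the rest of this subsection we work on $\HH$, use linear routines, and suppress the input $\xi_*$. If $p=1$, put $\omega_*=\mathring\omega_0=\omega[U_0]$. Otherwise $\mathring\omega_0=\omega[0]$, where $\delta^1,\dots,\delta^L$ vanish, and a step of size $1$ leads to $\omega_*=\omega[x^L]$. In both cases Lemma~\ref{lem:pass} applies to $\omega_*$, and the features of $\omega_*$ are the initial ones. For every $\tau\in\R$, some linear routine reaches
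\[
\omega(\tau)=\omega_*+\tau G(\omega_*).
\]
We write $h^l,x^l,\dots$ for the vectors at $\omega_*$, and $h^l(\tau),x^l(\tau),\dots$ for those at $\omega(\tau)$. The layers below $\ell$ do not move, so
\begin{equation}\label{eq:first}
x^{\ell-1}(\tau)=x^{\ell-1}\neq0,\qquad h^\ell(\tau)=h^\ell+\tau\|x^{\ell-1}\|^2\,\delta^\ell .
\end{equation}

\subsubsection{A Large Step Rules Out Every Kernel}

\begin{prop}\label{prop:notkernel}
If $r=0$ and $\lambda=1$, the parametrization is not in the kernel regime.
\end{prop}
\begin{proof}
Suppose it is, and let $k$ be the value of the kernel at $(\xi_*,\xi_*)$. Comparing \eqref{eq:kgd} with Proposition~\ref{prop:train} gives, for all real $\tau,\tau'$,
\[
F(\omega(\tau))=F(\omega_*)+k\tau,\qquad F\big(\omega(\tau)+\tau'G(\omega(\tau))\big)=F(\omega(\tau))+k\tau' .
\]
By Lemma~\ref{lem:calc}(c), $T(\omega(\tau);\omega_*)=T(\omega(\tau);\omega(\tau))=k$ for all $\tau$, including $\tau=0$. So, in Hilbert--Schmidt norm,
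\[
\sum_{l=1}^{L+1}\mathring\theta_l\,\big\|\delta^l(\tau)\otimes x^{l-1}(\tau)-\delta^l\otimes x^{l-1}\big\|_{\rm HS}^2=k-2k+k=0 .
\]
The term $l=\ell$ and \eqref{eq:first} give $\delta^\ell=\delta^\ell(\tau)=\phi'(h^\ell(\tau))\,v^\ell(\tau)$. Since $\phi'(s)\le Ce^s$ and $\|\omega(\tau)\|$ grows at most linearly in $\tau$,
\[
\Big\|\,\delta^\ell\exp\!\big(-h^\ell-\tau\|x^{\ell-1}\|^2\delta^\ell\big)\Big\|\le C\|v^\ell(\tau)\|\le C'(1+|\tau|)^L .
\]
But $\delta^\ell\ne0$, so the left side grows at least exponentially as $\tau\to+\infty$ or as $\tau\to-\infty$. This is a contradiction.
\end{proof}

\subsubsection{A Small Step Moves the Feature Kernels}

\begin{prop}\label{prop:evolve}
For small $\tau>0$ and $\ell\le l\le L$, we have $\|h^l(\tau)\|>\|h^l\|$ and $\|x^l(\tau)\|>\|x^l\|$.
\end{prop}
\begin{proof}
Put $\hat h^l=A^lx^{l-1}(\tau)$. This is a centered Gaussian of variance $\|x^{l-1}(\tau)\|^2$, and it tends to $h^l$ in $\HH$ as $\tau\to0$. The pair $(h^l,\hat h^l)$ is independent of $g^l$.

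\emph{Claim: for $l\ge\ell$ and small $\tau>0$, we have $h^l(\tau)=\hat h^l+\alpha_l\delta^l$, where the scalar $\alpha_l$ is positive and tends to $0$ with $\tau$.}

For $l=\ell$ this is \eqref{eq:first}. If it holds for some $l<L$, then
\[
x^l(\tau)=\phi\big(\hat h^l+\alpha_l\,\phi'(h^l)(g^l+\kappa_l\phi(h^l))\big),\qquad g^l=B^{l+1}\delta^{l+1}.
\]
Apply the updated operator $A^{l+1}+(B^{l+1})^*+\tau\mathring\theta_{l+1}\,\delta^{l+1}\otimes x^l$. By \eqref{eq:adj}, $h^{l+1}(\tau)$ has the claimed form, with
\[
\alpha_{l+1}=\frac{\ip{g^l}{x^l(\tau)}}{\|\delta^{l+1}\|^2}+\tau\,\mathring\theta_{l+1}\ip{x^l}{x^l(\tau)} .
\]
The first term is positive because, given $(h^l,\hat h^l)$, the variable $x^l(\tau)$ is strictly increasing in the nondegenerate centered Gaussian $g^l$. The second term is nonnegative for small $\tau$. Both tend to $0$, since $\ip{g^l}{x^l}=0$. This proves the claim.

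Now let $\psi(s)$ be $s^2$ or $\phi(s)^2$, and drop the index $l$. We have
\begin{equation}\label{eq:three}
\E\,\psi''(h)>0,\qquad\E\,\psi''(h)\phi'(h)^2>0,\qquad\E\,\psi'(h)\phi(h)\phi'(h)>0 .
\end{equation}
Indeed, the first two are obvious for $s^2$, and they are \eqref{eq:pos} for $\phi^2$. The third equals $\|h\|^2\,\E(\phi^2)''(h)$ for $s^2$, and $2\|\phi(h)\phi'(h)\|^2$ for $\phi^2$. Since $\psi''$ is bounded and continuous, Taylor's formula and dominated convergence give, as $\tau\to0$,
\[
\E\psi(h(\tau))-\E\psi(\hat h)=\alpha\kappa\,\E\big[\psi'(\hat h)\phi(h)\phi'(h)\big]+\frac{\alpha^2}2\Big(\E\big[\psi''(h)\,\delta^2\big]+o(1)\Big).
\]
Here $g$ has dropped out of the linear term by independence. If $\kappa>0$, the linear term is positive and dominates, by \eqref{eq:three}. If $\kappa=0$, then $\E[\psi''(h)\delta^2]=\|g\|^2\,\E[\psi''(h)\phi'(h)^2]>0$. In either case, $\E\psi(h(\tau))>\E\psi(\hat h)$ for small $\tau>0$.

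The first inequality in \eqref{eq:three} holds at every positive variance, and it says that the Gaussian mean of $\psi$ increases with the variance. So if $\|x^{l-1}(\tau)\|\ge\|x^{l-1}\|$, then
\[
\E\psi(h^l(\tau))>\E\psi(\hat h^l)\ge\E\psi(h^l).
\]
The hypothesis holds at $l=\ell$ by \eqref{eq:first}, and the conclusion for $\psi=\phi^2$ supplies it at $l+1$.
\end{proof}

\subsection{Putting the Cases Together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Stability requires \eqref{eq:init} by Proposition~\ref{prop:init}, and then $r\ge0$ by Proposition~\ref{prop:blowup}. Assume both. Proposition~\ref{prop:kernel} for $r>0$, or Proposition~\ref{prop:train} for $r=0$, gives a linear routine for which $n^{\lambda-1}\Delta f_1(\xi_*)$ has a nonzero limit. So the parametrization is unstable if $\lambda<1$, and nontrivial if $\lambda=1$. By Propositions~\ref{prop:init} and~\ref{prop:upper}, it is stable if $\lambda\ge1$, and trivial if $\lambda>1$.
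\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:dich}]
By Theorem~\ref{thm:stable}, we have \eqref{eq:init}, $r\ge0$ and $\lambda=1$. Let $\ell$ be the first layer with $r_\ell=0$, and set $\ell=L+1$ if $r>0$. By Proposition~\ref{prop:upper}, all four objects are fixed in the layers below $\ell$. If $r=0$, Propositions~\ref{prop:train} and~\ref{prop:evolve} give a linear routine that changes the limits of $\|h^l(\xi_*)\|$ and $\|x^l(\xi_*)\|$ for every $\ell\le l\le L$. So all four objects evolve in those layers. By Propositions~\ref{prop:kernel} and~\ref{prop:notkernel}, the kernel regime holds iff $r>0$. This proves statements 1--3 and the corollary.

If $r=0$, then $\beta\ge1$, so the first part of statement 4 follows from Propositions~\ref{prop:init} and~\ref{prop:train}. To refute the converse, take $c=0$, all $b_l=\frac14$, $a_1=-\frac14$, $a_{L+1}=\frac12$, and $a_l=\frac14$ otherwise. Then \eqref{eq:init} holds, $\beta=\frac34$, $\lambda=1$ and $r=\frac14>0$. Still $f_0\to0$, and every $f_t$ has a deterministic limit by \eqref{eq:lazy}.

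Under the hypotheses of statement 5, $\mu+r>1=\gamma$. So $\theta_l/\theta_{L+1}\le n^{\gamma-\mu-r}\to0$ for all $l\le L$, and only the term $l=L+1$ remains in \eqref{eq:K}.
\end{proof}

\end{document}
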